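# A SHORT PROOF OF THE STRONG CONVERSE FOR NOISY GROUP TESTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A short, self-contained proof is given of the strong converse of Tan and Atia for non-adaptive group testing with an i.i.d. test matrix and memoryless binary outcomes. Their bound is obtained with its original constants, for every number of tests and every error level below one. The proof bounds the largest likelihood ratio by a sum of powers and then applies one inequality for real numbers. It uses no blowing-up lemma, Fano inequality or tail estimate.

***Index Terms*— Noisy group testing, Strong converse, Likelihood ratio, Arimoto's method**

## 1. INTRODUCTION

In group testing, a few defective items are to be found by testing pools drawn from a large population [1]. When the outcomes are noisy, the number of tests needed is governed by certain mutual informations. A strong converse says that tolerating a large error probability does little to reduce this number.

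**Related Work:** Atia and Saligrama [2] derived a weak converse for i.i.d. test matrices by revealing some of the defectives and applying Fano's inequality. Tan and Atia [3, Th. 2] made it a strong converse by means of the blowing-up lemma [4]. Johnson [5] later obtained finite-length converses through hypothesis testing, and noted that the bound of [3] does not give exponential decay of the success probability.

The simplest earlier proof known to us is that of Scarlett and Cevher [6, Cor. 9], which also improves the remainder term. It has three stages: a threshold bound of Verdú–Han type for the information density, Chebyshev's inequality, and a uniform estimate of the variance of the information density.

Our argument follows a different tradition, which begins with Arimoto's converse for channel coding [7]. It has been developed in terms of Rényi divergence for channels [8] and for multiple hypothesis testing [9, 10]. To reach a bound in terms of Shannon information, that method needs a further stage comparing the Rényi and Shannon quantities. The comparison closest to ours is due to Tomamichel, Colbeck and Renner [11, Lemma 8].

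**Main Contributions:** We prove [3, Th. 2] in its setting of i.i.d. test matrices and memoryless binary outcomes, without invoking any earlier converse. The three stages of [6] are replaced by one chain of inequalities, displayed in (12). The Rényi–Shannon comparison takes one line (Lemma 1), and its error term is at most 1 simply because $W^2\le W$ for a probability $W$.

The idea of fixing some defectives comes from [2], the use of a power of the likelihood ratio from [7], and the first step of Lemma 1 from [11]. Our contribution is the short proof that results, including the recovery of the exact constants of [3].

**Paper Outline:** Section 2 gives the model and the lemma. The results are stated in Section 3 and proved in Section 4. Section 5 contains two extensions, and Section 6 concludes.

## 2. PROBLEM SETUP AND AN ELEMENTARY LEMMA

### 2.1. The Testing Model

The items are indexed by $[N]=\{1,\dots,N\}$. An unknown set $\mathcal K\subset[N]$ of at most $K\le N$ items is defective. The test matrix $\mathbf X=\{x_{nt}\}\in\{0,1\}^{N\times T}$ has i.i.d. entries, and $x_{nt}=1$ places item $n$ in test $t$.

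Given $\mathbf X$, the outcomes $Y^T=(Y_1,\dots,Y_T)\in\{0,1\}^T$ are independent, and

$$
\Pr[Y_t=y\mid \mathbf X]=W(y\mid k_t),\qquad k_t:=\sum_{n\in\mathcal K}x_{nt}. \tag{1}
$$

The channel $W$ is arbitrary and may have zero entries. This covers noiseless testing and the additive and dilution models of [2].

We write $(X,Y)$ for a single column of $\mathbf X$ and its outcome, and $X_{\mathcal A}$ for the entries of $X$ indexed by $\mathcal A$. For $\mathcal L\subset\mathcal K$ with $|\mathcal K|=K$, put

$$
M_{\mathcal L}:=\binom{N-|\mathcal L|}{K-|\mathcal L|},\qquad
I_{\mathcal L}:=I(X_{\mathcal K\setminus\mathcal L};X_{\mathcal L},Y)=I(X_{\mathcal K\setminus\mathcal L};Y\mid X_{\mathcal L}). \tag{2}
$$

The two mutual informations agree because the entries of $X$ are independent. Both $M_{\mathcal L}$ and $I_{\mathcal L}$ depend on the sets only through their sizes. Logarithms are natural, and $h$ is the binary entropy function.

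### 2.2. Error Probabilities

An *estimator* is a function $g(\mathbf X,Y^T)$ whose values are subsets of $[N]$. In [3] it is written as a function of $Y^T$ alone, which is a special case. Let $P_{\mathcal K}$ be the law of $(\mathbf X,Y^T)$ when $\mathcal K$ is the defective set, and let

$$
\lambda_{\mathcal K}:=P_{\mathcal K}\big[g(\mathbf X,Y^T)\ne\mathcal K\big].
$$

The maximum and the mean of $\lambda_{\mathcal K}$ over all sets of size at most $K$ are denoted by $\lambda_{\max}$ and $\lambda_{\rm ave}$.

### 2.3. The Lemma

**Lemma 1.** *For $r\ge0$ and $0<s\le1$, with $0\log 0=0$,*

$$
r^{1+s}\le r+s\,r\log r+s^2(r-1)^2. \tag{3}
$$

*Proof.* The case $r=0$ is clear. For $r=e^u$,

$$
e^{su}-1-su\;\le\; e^{su}+e^{-su}-2\;\le\; s^2\,(e^u+e^{-u}-2).
$$

The first inequality is $e^{-su}\ge1-su$. The second holds term by term in the power series, where only positive even powers of $u$ occur. Multiplying by $r$ gives (3). ∎

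## 3. MAIN RESULTS

For $\varepsilon\in(0,1)$ and $T\ge1$, the constants of [3] are

$$
\delta_T:=T^{-1/4},\qquad \zeta_T:=\frac{\delta_T}{\sqrt{1-\varepsilon}},\qquad \eta_T:=T^{-1}+h(\delta_T). \tag{4}
$$

**Theorem 2 (Maximum Error Probability).** *In the model of Section 2.1, suppose that some estimator has $\lambda_{\max}\le\varepsilon$. Let $|\mathcal K|=K$. Then*

$$
T\ge\max_{\mathcal L\subset\mathcal K}\frac{(1-\zeta_T)\log\binom{N-|\mathcal L|}{K-|\mathcal L|}}{I(X_{\mathcal K\setminus\mathcal L};X_{\mathcal L},Y)+\eta_T}. \tag{5}
$$

*Moreover, for every $\mathcal L\subset\mathcal K$ and every $0<s\le1$,*

$$
\log M_{\mathcal L}\le TI_{\mathcal L}+sT+\Big(1+\frac1s\Big)\log\frac1{1-\varepsilon}. \tag{6}
$$

Inequality (5) is [3, Th. 2]. Our proof does not use the term $T^{-1}$ in $\eta_T$, so (5) holds in bits as well as in nats.

For the average error, let $w:=\binom NK\big/\sum_{m=0}^K\binom Nm$ be the proportion of the candidate sets that have size exactly $K$.

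**Corollary 3 (Average Error Probability).** *In the model of Section 2.1, suppose that some estimator has $\lambda_{\rm ave}\le\varepsilon<w$. Then (5) and (6) hold with $\varepsilon$ replaced by $\varepsilon/w$, including in $\zeta_T$.*

Comparison with a geometric series gives $w\ge1-K/(N-K+1)$, so $w\to1$ when $K=o(N)$. The corollary is a variant of [3, Cor. 3] and has a different form. It assumes no monotonicity of $\lambda_{\mathcal K}$.

**Remark:** Taking $s=T^{-1/2}$ in (6) gives a remainder of order $\sqrt T$ for fixed $\varepsilon$, against $T^{3/4}\log T$ in (5). Remainders of this order are known, for instance from reverse hypercontractivity [12].

Inequality (6) also gives exponential decay. If $\log M_{\mathcal L}\ge T(I_{\mathcal L}+\Delta)$ for some $\mathcal L$ and some $0<\Delta\le2$, then the choice $s=\Delta/2$ shows that every estimator satisfies

$$
1-\lambda_{\max}\le e^{-T\Delta^2/8}. \tag{7}
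$$

## 4. PROOF OF MAIN RESULT

*Proof of Theorem 2.* Fix $\mathcal L$, and write $M=M_{\mathcal L}$, $I=I_{\mathcal L}$ and $p=1-\varepsilon$. Below, $\mathcal K$ ranges over the $M$ sets of size $K$ that contain $\mathcal L$. All that we use about the estimator is

$$
\sum_{\mathcal K}P_{\mathcal K}[g=\mathcal K]\ge Mp. \tag{8}
$$

Let $q(y\mid x_{\mathcal L}):=P_{\mathcal K}[Y=y\mid X_{\mathcal L}=x_{\mathcal L}]$. Since the entries of $X$ are i.i.d., $q$ is the same for all these $\mathcal K$. Let $\mathbb E$ denote expectation under the law in which $\mathbf X$ is drawn as before, but each outcome is drawn independently from $q(\cdot\mid X_{\mathcal L})$, where $X$ is its column.

The likelihood ratio $R_{\mathcal K}$ of $P_{\mathcal K}$ with respect to this law is a product of $T$ independent copies of

$$
r:=\frac{W(Y\mid k)}{q(Y\mid X_{\mathcal L})},\qquad k:=\sum_{n\in\mathcal K}X_n. \tag{9}
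$$

Here $q(y\mid X_{\mathcal L})$ is the conditional mean of $W(y\mid k)$ given $X_{\mathcal L}$. Hence $W$ vanishes almost surely where $q$ does, and such $y$ are omitted from sums.

By definition, $\mathbb E\,r=1$ and $\mathbb E[r\log r]=I$. Because $W^2\le W$ and there are only two outcomes,

$$
\mathbb E(r-1)^2=\mathbb E\sum_y\frac{W(y\mid k)^2}{q(y\mid X_{\mathcal L})}-1\;\le\;\mathbb E\sum_y\frac{W(y\mid k)}{q(y\mid X_{\mathcal L})}-1\;\le\;1. \tag{10}
$$

Lemma 1 therefore gives

$$
\mathbb E\,r^{1+s}\le1+sI+s^2\le e^{sI+s^2}. \tag{11}
$$

The events $\{g=\mathcal K\}$ are disjoint, so (8) gives $Mp\le\sum_{\mathcal K}\mathbb E[\mathbf 1\{g=\mathcal K\}R_{\mathcal K}]\le\mathbb E\max_{\mathcal K}R_{\mathcal K}$. Applying Jensen's inequality and bounding the maximum by the sum,

$$
(Mp)^{1+s}\;\le\;\mathbb E\max_{\mathcal K}R_{\mathcal K}^{1+s}\;\le\;\sum_{\mathcal K}\mathbb E\,R_{\mathcal K}^{1+s}\;=\;M\big(\mathbb E\,r^{1+s}\big)^T\;\le\; M e^{T(sI+s^2)}. \tag{12}
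$$

Taking logarithms and dividing by $s$ proves (6).

It remains to match the constants in (5), which is trivial if $\zeta_T\ge1$. Otherwise $\delta:=\delta_T\le\zeta_T<1$ and $p>\delta^2$. Put $s=\delta$ in (6) and use $T=\delta^{-4}$:

$$
\begin{aligned}
(1-\zeta_T)\log M
&\le TI+(1-\delta)\Big[\delta T+2\Big(1+\frac1\delta\Big)\log\frac1\delta\Big]\\
&=T\Big[I+(1-\delta)\,\delta+2\delta^2(1-\delta^2)\,\delta\log\frac1\delta\Big]\\
&\le T\,[\,I+h(\delta)\,].
\end{aligned} \tag{13}
$$

The last step uses $\delta\le\log\frac1{1-\delta}$ and $2\delta^2(1-\delta^2)\le1$. Since $h(\delta)\le\eta_T$ and $\mathcal L$ was arbitrary, (5) follows. ∎

*Proof of Corollary 3.* The mean of $\lambda_{\mathcal K}$ over the sets of size $K$ is at most $\varepsilon/w$. Fix $\ell\le K$. Choosing a uniform $\ell$-set $\mathcal L$ and then a uniform $K$-set containing it produces a uniform $K$-set. Hence some $\mathcal L$ of size $\ell$ satisfies (8) with $p=1-\varepsilon/w$. The proof above applies to this $\mathcal L$, and its conclusions depend on $\mathcal L$ only through $\ell$. ∎

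## 5. GENERALIZATIONS

Let $\chi^2:=\mathbb E(r-1)^2$. If $\chi^2$ is kept in (11) instead of being bounded by 1, then (12) shows that $\lambda_{\max}\le\varepsilon$ implies

$$
\log M_{\mathcal L}\le TI_{\mathcal L}+sT\chi^2+\Big(1+\frac1s\Big)\log\frac1{1-\varepsilon},\qquad 0<s\le1. \tag{14}
$$

The matrix is still assumed i.i.d. and the noise memoryless.

### 5.1. Larger Outcome Alphabets

The derivation of (14) does not require binary outcomes. For a finite alphabet $\mathcal Y$, the calculation (10) gives $\chi^2\le|\mathcal Y|-1$. For continuous outcomes, (14) holds with $W$ and $q$ read as densities, provided that $\chi^2$ is finite.

### 5.2. Small Mutual Information

Bound (5) loses its force when $I_{\mathcal L}$ is smaller than $\eta_T$. This loss can be avoided if $W(y\mid k)\ge\rho>0$ for all $y$ and $k$, as holds for symmetric noise.

In that case $r\le1/\rho$. The function $\varphi(r)=r\log r-r+1$ satisfies $\varphi(1)=\varphi'(1)=0$, and $\varphi''\ge\rho$ on $(0,1/\rho]$. Thus $I_{\mathcal L}=\mathbb E\,\varphi(r)\ge\rho\chi^2/2$, and (14) yields

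$$
\log M_{\mathcal L}\le\Big(1+\frac{2s}\rho\Big)TI_{\mathcal L}+\Big(1+\frac1s\Big)\log\frac1{1-\varepsilon}. \tag{15}
$$

For fixed $\rho$ and $\varepsilon$, and $M_{\mathcal L}\to\infty$, take $s=(\log M_{\mathcal L})^{-1/2}$. This gives $TI_{\mathcal L}\ge(1-o(1))\log M_{\mathcal L}$, however small $I_{\mathcal L}$ may be.

## 6. CONCLUSION

For i.i.d. test matrices and memoryless binary outcomes, the strong converse of Tan and Atia follows from Jensen's inequality and the scalar inequality (3). The i.i.d. assumption supplies a common reference law for all the candidate sets and makes each likelihood ratio a product of independent factors. The adaptive and latent-variable extensions mentioned in [3, Sec. 5] lie outside that paper's main theorem and are not treated here.
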